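# The Worst-Case Size of Information-Gap Tests on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric information decomposition fits nested maximum-entropy models on $S^{d-1}$ and tests each entropy gap against a chi-square limit. That limit is taken at a fixed null law. We ask whether any nonrandom critical value controls the error over the whole reduced model. Observations are i.i.d., equally weighted, and at least as numerous as the polynomial features. For $d\ge3$ and every level $L\ge4$, the size is exactly one for every such sample size and critical value. One family of cubic log densities causes the failure at all these levels. At level three, and at all higher levels on the circle, the size always exceeds $1/e$. It stays bounded away from one for large samples and large critical values. At levels one and two, the statistic is asymptotically tight, uniformly over the null. Finally, let $L\ge3$ and fix a nominal size below $1/e$. If null log densities are bounded by a large $\kappa$ exceeding a fixed power of the sample size, the smallest valid critical value has order $\log\kappa$.

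## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be i.i.d. observations on the unit sphere $S^{d-1}\subset\mathbb R^d$. The geometric information decomposition of You and Cho (2026) fits a maximum-entropy density $\widehat p_L$ to their harmonic moments through degree $L$. The gap $\widehat I_L=\mathrm{KL}(\widehat p_L\,\|\,\widehat p_{L-1})$ records what degree $L$ adds. Suppose the weights are equal and the data follow the level-$(L-1)$ model. Their null calibration theorem then gives

$$W_L=2n\widehat I_L\Rightarrow\chi^2_q,\tag{1}$$

where $q$ counts the added features. They propose level-wise tests and leave order selection open.

The limit (1) concerns one fixed null law. The size of a test is its supremal rejection probability over all null laws. A uniform version of (1) is therefore the natural strengthening. The setting appears favorable. The sample space is compact, the features are bounded, and every null parameter is interior.

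No uniform version exists beyond level two. On $S^2$, take the density proportional to

$$\exp\{-\kappa x_2^2(1-x_3)\}.$$

Its logarithm is cubic, so every population gap above level three vanishes. Yet for each fixed $n\ge25$, we show that $W_4\to\infty$ in probability as $\kappa\to\infty$. The test rejects a true hypothesis with probability tending to one, whatever constant replaces the chi-square quantile.

The cause is an isolated observation. One more polynomial degree lets the fit sharpen a peak at that observation at little cost elsewhere. The law above spreads its mass over many scales, so a sample almost always contains such a point.

**Contributions.** For correctly specified, equally weighted samples, we determine the pairs $(d,L)$ at which the gap test has size one for all nonrandom critical values and all large $n$. They are exactly those with $d\ge3$ and $L\ge4$. In every other case with $L\ge3$, the size exceeds $1/e$. We also find the order of the critical value needed under a large bound on the log density. For $d\ge3$, no nonrandom penalty selects among orders up to $L\ge4$ uniformly.

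## 2 RELATED WORK

**Calibration in directional models.** Beran (1979) studied exponential families for directional data. Within them, (1) is the theorem of Wilks (1938). You and Cho (2026) also treat unequal weights and misspecification, at fixed laws. Rivest (1986) studied goodness of fit for concentrated von Mises–Fisher (vMF) samples. Paindaveine and Verdebout (2020) showed that location tests keep their chi-square limits when concentration grows at any rate. Their nulls are rotationally symmetric and unimodal. Our examples use shapes that first appear at degrees two and three.

**Worst-case likelihood ratios.** Wilks' theorem can fail in growing dimension (Portnoy, 1988; He et al., 2021) and at singular points (Hartigan, 1985; Drton, 2009). Neither occurs here. Dufour (1997) obtained size-one results for Wald procedures near non-identification.

The closest work is Chardon, Pathak and Zhivotovskiy (2026). For logistic regression with $3\le p\le n$ covariates, they bound the log-likelihood ratio at the true parameter. Its worst-case $(1-\delta)$-quantile has order $p\log(en/p)+\log(1/\delta)$ for $\delta\le1/e$. Their lower bound uses rare labels and polynomial designs, which resembles our rare-mode example. Their quantile is finite for each $n$. Ours is infinite, at every confidence level when $d\ge3$ and $L\ge4$. We must also separate two maximized likelihoods, each of which can diverge relative to the truth.

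**Spikes, funnels, and polynomial tools.** Collapsing a component onto one observation is the classical source of unbounded mixture likelihoods (Kiefer and Wolfowitz, 1956). Here both maxima are finite almost surely. The term funnel follows Neal (2003). The logarithm in its normalizing constant is familiar from singular Laplace integrals (Watanabe, 2009). Our determinant argument adapts the construction of Auerbach bases. Our covering bound follows Barron and Cover (1991).

## 3 SETUP

Write $S=S^{d-1}$, with $d\ge2$ and uniform law $\sigma$. Let $\mathcal P_L$ be the restrictions to $S$ of polynomials of degree at most $L$. This space consists of the constants and the harmonics through degree $L$. Put $N_L=\dim\mathcal P_L$, and let $\|\cdot\|$ be the supremum norm on $S$.

Let $\mathcal E_L$ contain the laws whose $\sigma$-density $p$ has $\log p\in\mathcal P_L$. Thus $\mathcal E_1$ is the vMF family and $\mathcal E_2$ is the Fisher–Bingham family. Define

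$$\ell_L=\sup_{p\in\mathcal E_L}\sum_{i=1}^n\log p(X_i),\qquad W_L=2(\ell_L-\ell_{L-1}).$$

We always assume $n\ge N_L$. Almost surely, no nonzero member of $\mathcal P_L$ vanishes on the sample. The empirical moment is then interior, so $\widehat p_L$ exists and attains $\ell_L$ (Brown, 1986). Hence $W_L=2n\widehat I_L$ is finite.

The size at critical value $c$ and the *escape probability* are

$$\alpha_n(c)=\sup_{P\in\mathcal E_{L-1}}P(W_L>c),\qquad \pi(d,L)=\lim_{c\to\infty}\limsup_{n\to\infty}\alpha_n(c).$$

No constant critical value has asymptotic size below $\pi(d,L)$. Lower bounds on $\alpha_n$ also apply to the larger hypothesis that the population gap is zero. All proofs appear in Appendix A.

## 4 NULL LAWS WITH DIVERGENT GAPS

### 4.1 A cubic funnel

For $d\ge3$, let $F_\kappa\in\mathcal E_3$ have density proportional to

$$\exp\Big\{-\kappa\Big(x_2^2(1-x_d)+\sum_{k=3}^{d-1}x_k^2\Big)\Big\}.\tag{2}$$

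Its mass follows a great circle. At distance $r$ from the north pole, its width in $x_2$ is about $1/(r\sqrt\kappa)$. Each dyadic scale between $\kappa^{-1/4}$ and $1$ therefore carries comparable mass.

**Theorem 1 (Size one).** *Fix $d\ge3$, $L\ge4$, and $n\ge N_L$. For every $\beta>0$, there is $\tau>0$ such that*

$$\liminf_{\kappa\to\infty}F_\kappa(W_L\ge\tau\log\kappa)\ge1-\beta.$$

*Consequently, $\alpha_n(c)=1$ for every finite $c$.*

The law does not depend on $L$. Any fixed collection of levels above three is therefore rejected simultaneously, provided $n\ge N_L$ for each of them.

### 4.2 A rare antipodal mode

The next example covers the circle and level three. It needs only polynomial concentration. Let $G_{\kappa,n}\in\mathcal E_2$ have density proportional to

$$\exp\{-\kappa(1-x_d^2)+\tfrac12x_d\log(n-1)\}.\tag{3}$$

Its southern mode has mass close to $1/n$.

**Theorem 2 (One observation in a rare mode).** *Fix $d\ge2$ and $L\ge3$. As $\kappa\to\infty$, uniformly over $N_L\le n\le\kappa^{1/(64L)}$,*

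$$G_{\kappa,n}\Big(W_L\ge\frac{\log\kappa}{640L}\Big)\ge\Big(1-\frac1n\Big)^{n-1}-o(1).$$

*Consequently, $\alpha_n(c)>1/e$ for every $n\ge N_L$ and every finite $c$.*

### 4.3 The common mechanism

Both proofs condition on all observations except an isolated one, $X_1$. An affine function $u\ge0$ is of order one near $X_1$ and very small at the other points. We tilt the reduced fit by

$$h=u\{b-K(U-U(X_1))\},$$

where $U$ has degree $L-1$. This raises the peak at $X_1$ and narrows it.

The difficulty is to find $U$. It must be minimized at $X_1$ and must dominate the negative log density of the reduced fit. That fit has no explicit form. We first construct $U$ for a finely spaced set of positions of $X_1$. Quantifier elimination then extends the construction to most positions.

## 5 LIMITS OF NULL CALIBRATION

### 5.1 Three regimes

**Theorem 3 (Classification).** *The escape probability satisfies the following table.*

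| | $L\le2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| $d=2$ | $\pi=0$ | $1/e\le\pi<1$ | $1/e\le\pi<1$ |
| $d\ge3$ | $\pi=0$ | $1/e\le\pi<1$ | $\pi=1$ |

Thus the restrictions in Theorems 1 and 2 cannot be removed. In the intermediate regime, each null law splits into boundedly many well-behaved components. With probability bounded below, every component is either unsampled or well sampled. The funnel has no such decomposition.

### 5.2 The necessary correction

Let $c_n(\kappa,\alpha)$ be the smallest $c$ with $P(W_L>c)\le\alpha$ for all $P\in\mathcal E_{L-1}$ satisfying $\|\log p\|\le\kappa$.

**Theorem 4 (Logarithmic critical values).** *Fix $d\ge2$ and $L\ge3$, and let $n\ge N_L$.*

*(a) For every $P\in\mathcal E_{L-1}$ and $\alpha\in(0,1)$,*

$$P\Big(W_L>2(N_L+1)\log\{6n(1+\|\log\widehat p_L\|)\}+2\log(e/\alpha)\Big)\le\alpha.$$

*(b) Let $0<\alpha<1/e$. There are $C=C(d,L)$ and $\kappa_0=\kappa_0(d,L,\alpha)$ such that*

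$$C^{-1}\log\kappa\le c_n(\kappa,\alpha)\le C\log\kappa\qquad\text{whenever }\kappa\ge\max(\kappa_0,2n^{64L}).$$

Part (a) gives a conservative test that is valid over the whole reduced model. Part (b) shows that a logarithmic dependence on concentration is necessary.

**Corollary 5 (Order selection).** *Let $\widehat L$ maximize $\ell_k-\mathrm{pen}(n,k)$ over $0\le k\le L$.*

*(a) Let $d\ge3$, $L\ge4$, and $n\ge N_L$. For every finite nonrandom penalty, $F_\kappa(\widehat L=L)\to1$ as $\kappa\to\infty$.*

*(b) Let $d\ge2$ and $L\ge3$. For the BIC penalty $\frac12(N_k-1)\log n$ and $\kappa=n^{640LN_L}$, we have $\liminf_nG_{\kappa,n}(\widehat L=L)\ge1/e$.*

The true orders in these statements are three and two.

## 6 DISCUSSION

The pointwise limit (1) is correct, but it cannot be made uniform above level two. Changing the degrees of freedom or applying a nonrandom Bartlett factor does not help. A valid critical value must depend on the data or on a restriction of the null.

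Our lower bounds do not address critical values estimated by a sandwich formula or a bootstrap. Theorem 1 fixes $n$ and gives no rate for $\kappa$. The constants in Theorem 2 are crude. The exact escape probabilities in the intermediate regime remain open.

## A PROOFS

Positive constants $c,C$ may change between lines. They depend on $d$, $L$, and any other quantities declared fixed.

### A.1 Polynomial estimates

On a great circle, $g\in\mathcal P_k$ is a trigonometric polynomial of degree at most $k$. Let $J$ be an arc of length at most $\pi$, with supremum norm $\|\cdot\|_J$. For $g$ not identically zero on $J$, the Markov and Remez inequalities give

$$\|g'\|_J\le\frac{C\|g\|_J}{|J|},\qquad \big|\{x\in J:|g(x)|\le\eta\|g\|_J\}\big|\le C\eta^{1/(2k)}|J|.\tag{4}$$

These follow from the algebraic versions by the substitution $\tan(\theta/2)$ (Borwein and Erdélyi, 1995). We also use a multivariate form. If a polynomial $p$ of bounded degree has supremum one on a fixed cube, then within that cube

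$$\big|\{|p|\le\eta\}\big|\le C\eta^{c}\tag{5}$$

(Brudnyi and Ganzburg, 1973).

Call a finite set *$H$-norming* for $\mathcal P_k$ if $\|g\|$ is at most $H$ times the maximum of $|g|$ on that set, for all $g\in\mathcal P_k$.

**Lemma 6.** *Let $1\le k\le L$.*

*(a) If $T\in\mathcal P_k$ and $\min T=0$, then $\int e^{-T}d\sigma\ge c(1+\|T\|)^{1-d}$.*

*(b) Suppose the sample is $H$-norming for $\mathcal P_k$, with $H\ge2$. Write $\widehat p_k\propto e^{-T}$ with $\min T=0$. Then $\sum_iT(X_i)\le Cn\log(nH)$.*

*(c) Suppose $P\in\mathcal E_k$ and $\|\log p\|\le\kappa$, with $\kappa\ge2$. Then $N_k$ independent draws are $\kappa^C$-norming for $\mathcal P_k$ with probability at least $1-1/\kappa$.*

*Proof.* By (4), $T\le1$ on a cap of radius $c/(1+\|T\|)$. This proves (a).

For (b), the fit exists because no nonzero polynomial vanishes on the sample. Put $t=\sum_iT(X_i)$, so $\|T\|\le Ht$. Moment matching, the inequality $\int\widehat p_k\log\widehat p_k\,d\sigma\ge0$, and (a) give

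$$\frac tn=\int T\widehat p_k\,d\sigma\le-\log\int e^{-T}d\sigma\le C\log(2+Ht).$$

Solving for $t$ proves (b).

For (c), part (a) gives $p\le C\kappa^{d-1}$. Let $D$ be the determinant of a fixed basis of $\mathcal P_k$ evaluated at the draws. It is a polynomial that does not vanish identically on $S^{N_k}$. Applying (5) in stereographic charts gives $P(|D|\le\eta)\le C\kappa^{(d-1)N_k}\eta^c$. Take $\eta$ to be a sufficiently large negative power of $\kappa$ and apply Cramer's rule. ∎

### A.2 The gain from an isolated observation

Put $m=L-1$, $N=N_m$, and $\mathbb B_r=[-r,r]^{d-1}$. Fix $B\ge1$. A *chart* is a continuous map $\chi:\mathbb B_2\to S$ with image in an open hemisphere. Its graph must be a Boolean combination of at most $B$ polynomial inequalities of degree at most $B$.

**Proposition 7.** *Let $\chi$ be a chart, let $0\le u\in\mathcal P_1$, and let $X_2,\dots,X_n\in S$. For $K>1$, put $\Omega=\{u\ge K^{-4}\}$. Assume the following.*

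1. *We have $1\le u\le20$ on $\chi(\mathbb B_2)$, and $u(X_j)\le K^{-4}$ for $j\ge2$.*
2. *For each $a\in\mathbb B_{3/2}$, there is $0\le R_a\in\mathcal P_m$ with $R_a(\chi(a))=0$ and $R_a(X_j)\le K$ for $j\ge2$. Every $x\in\Omega$ with $R_a(x)\le1/B$ equals $\chi(a')$ for some $a'\in\mathbb B_2$ with $|a'-a|^2\le BR_a(x)$.*
3. *The points $X_2,\dots,X_n$ are $K^B$-norming for $\mathcal P_m$, and $n\le K^{1/(8m)}$.*

*Then, for all $a\in\mathbb B_1$ outside a set of Lebesgue measure at most $\omega(K)$, the sample with $X_1=\chi(a)$ satisfies*

$$W_L\ge\frac{\log K}{80m}-8.$$

*Here $\omega$ depends only on $d,L,B$, and $\omega(K)\to0$ as $K\to\infty$.*

*Proof.* We may assume that $K$ is large. Define $\lambda(T)=\sum_{j\ge2}T(X_j)$ and

$$\mathcal K(a)=\{T\in\mathcal P_m:T\ge0,\ \lambda(T)\le1,\ T(\chi(a))\le1\}.$$

Call $a\in\mathbb B_2$ *good* if some $0\le U\in\mathcal P_m$ satisfies:

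- (i) $U(\chi(a))=\min_\Omega U\le N$ and $\lambda(U)\le2nK^2$;
- (ii) $\{x\in\Omega:U(x)\le N+1\}\subset\chi(\mathbb B_2)$;
- (iii) $T\le2N^{N-1}U$ on $S$ for every $T\in\mathcal K(a)$.

**Step 1: good points are finely spaced.** Fix a basis of $\mathcal P_m$. Let $\Delta(a)$ be the maximum of $|\det(T_1,\dots,T_N)|$ over $T_k\in\mathcal K(a)$. By assumption 3, $\mathcal K(a)$ is compact and its members have norm at most $K^B$. It contains every $T$ with $0\le T\le1/n$. Hence

$$K^{-C}\le\Delta(a)\le K^C.\tag{6}$$

Take $a\in\mathbb B_{3/2}$ and maximizers $T_1,\dots,T_N$. Set

$$U=T_1+\dots+T_N+KR_a.$$

Then $U(\chi(a))\le N$ and $\lambda(U)\le N+nK^2\le2nK^2$. If $x\in\Omega$ and $U(x)\le N+1$, then $R_a(x)\le(N+1)/K$. Assumption 2 now gives (ii). It also shows that a minimizer of $U$ on $\Omega$ has the form $\chi(a')$, with $|a'-a|\le CK^{-1/2}$. Thus (i) holds at $a'$.

Since $U(\chi(a'))\le N$, each $T_k/N$ lies in $\mathcal K(a')$. Expand any $T\in\mathcal K(a')$ as $\sum_kc_kT_k$. Cramer's rule gives

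$$|c_k|\le N^{N-1}\Delta(a')/\Delta(a).$$

If $\Delta(a')\le2\Delta(a)$, then (iii) holds at $a'$, because every $T_k$ is nonnegative. In that case $a'$ is good. Otherwise, repeat the construction from $a'$.

By (6), at most $C\log K$ repetitions occur. Starting in $\mathbb B_1$, the iterates stay in $\mathbb B_{3/2}$. Every point of $\mathbb B_1$ is therefore within $r_K=CK^{-1/2}\log K$ of a good point.

**Step 2: most points are good.** Goodness is a first-order formula over the reals. Its parameters are $K$, $n$, and the coefficients of $\lambda$, $u$, and the chart. Its format depends only on $d,L,B$. In particular, the $n-1$ other points enter only through the single functional $\lambda$.

By the Tarski–Seidenberg theorem (Bochnak et al., 1998), the good set is defined by boundedly many polynomial inequalities of bounded degree. Its boundary thus lies in the zero set of a nonzero polynomial $p$ of bounded degree. Normalize $p$ to have supremum one on $\mathbb B_2$.

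A point $a\in\mathbb B_1$ that is not good lies within $r_K$ of this boundary. Hence $|p(a)|\le Cr_K$. By (5), these points have measure at most $Cr_K^c$.

**Step 3: the reduced fit gives little mass to the bottom of $U$.** Let $a$ be good, put $X_1=\chi(a)$, and set $U_*=U(X_1)$. For $0<\eta\le1$, define

$$V_\eta=\{x\in\Omega:U(x)\le U_*+\eta\}.$$

Write $\widehat p_m\propto e^{-T}$ with $\min T=0$. Lemma 6(b) gives $T/(Cn\log K)\in\mathcal K(a)$. By (iii), $0\le T\le M$ on $V_1$, where $M=Cn\log K$.

By (ii), $V_1$ lies in an open hemisphere and in the interior of $\Omega$. It meets a great circle in finitely many points and arcs of length less than $\pi$. On each such arc $J$, we have $0\le U-U_*\le1$, with value one at the endpoints. The second inequality in (4) gives

$$|V_\eta\cap J|\le C\eta^{1/(2m)}|J|.$$

The first gives $|T'|\le CM/|J|$ on $J$. So $T$ stays within one of $\min_JT$ on a subarc of length $c|J|/M$. Therefore

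$$\max_Je^{-T}\le\frac{CM}{|J|}\int_Je^{-T}.$$

Multiply these two bounds and sum over the arcs. Averaging over a uniformly random great circle yields

$$\int_{V_\eta}\widehat p_m\,d\sigma\le Cn(\log K)\,\eta^{1/(2m)}.\tag{7}$$

**Step 4: the tilt.** Put $b=(\log K)/(160m)$ and $\eta=b/K$. Define

$$h=u\{b-K(U-U_*)\}\in\mathcal P_L.$$

We have $h(X_1)\ge b$ and $h(X_j)\ge-K^{-3}U(X_j)$ for $j\ge2$. By (i),

$$\sum_ih(X_i)\ge b-2n/K\ge b-2.$$

Outside $\Omega$, we have $h\le K^{-4}(b+KN)\le1/n$. On $\Omega\setminus V_\eta$, we have $h\le0$. On $V_\eta$, we have $e^h\le e^{20b}=K^{1/(8m)}$. Using (7) and $n\le K^{1/(8m)}$,

$$\int e^h\widehat p_m\,d\sigma\le e^{1/n}+C(\log K)^2K^{-1/(4m)}\le e^{1/n}+\frac1n\le e^{2/n}.$$

The normalized density $e^h\widehat p_m$ belongs to $\mathcal E_L$. Thus $\ell_L-\ell_m\ge b-4$, as required. ∎

### A.3 Proof of Theorem 1

Write $\rho=1-x_d$ and $v=(x_3,\dots,x_{d-1})$, which is empty when $d=3$. The negative exponent in (2) is $T_0=\kappa(x_2^2\rho+|v|^2)$. On the sphere, $\rho\ge(x_1^2+x_2^2)/2$. Introduce

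$$t=-\frac{\log|x_1|}{\log\kappa},\qquad\xi=\sqrt\kappa\,|x_1|x_2,\qquad\zeta=\sqrt\kappa\,v.$$

**The limiting law.** On $\{x_d\ge1/2\}$, for each sign of $x_1$, surface measure is

$$\kappa^{-(d-2)/2}(\log\kappa)\,x_d^{-1}\,dt\,d\xi\,d\zeta.$$

There $T_0\ge\xi^2/2+|\zeta|^2$. For fixed $(t,\xi,\zeta)$ with $0<t<1/4$, we have $x_d\to1$ and $\rho\sim x_1^2/2$. Hence $T_0\to\xi^2/2+|\zeta|^2$. By dominated convergence, the region $0<t<1/4$ contributes a positive constant times $\kappa^{-(d-2)/2}\log\kappa$ to $\int e^{-T_0}$.

The remainder contributes $O(\kappa^{-(d-2)/2})$. For $x_d\ge1/2$ and $|x_1|\le\kappa^{-1/4}$, use $T_0\ge\kappa x_2^4/2+\kappa|v|^2$. For $x_d<1/2$, use $T_0\ge\kappa(x_2^2+|v|^2)/2$.

Thus $(t,\xi,\zeta)$ converges in law, with $t$ uniform on $(0,1/4)$ and $(\xi,\zeta)$ Gaussian. Its density on the main region is bounded uniformly in large $\kappa$.

Fix $\beta>0$. Call a point *typical* if $x_d\ge1/2$, $\delta\le t\le1/4-\delta$, and every coordinate of $(\xi,\zeta)$ lies in $[-s,s]$. Since $n$ is fixed, we can fix $\delta>0$ and $s\ge1$ with the following property. For large $\kappa$, with probability at least $1-\beta$, all observations are typical and the smallest $t$ is at least $\delta$ below the others. By symmetry, it suffices to treat the case where $X_1$ has the smallest $t$.

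**Charts.** Consider the values $r=(3/5)^k$ for which $[3r,5r]$ meets $[\kappa^{\delta-1/4},\kappa^{-\delta}]$. For each such $r$ and each sign, define $\chi(a)$ by

$$x_1=\pm r(4+a_1),\qquad(\xi,\zeta)=s(a_2,\dots,a_{d-1}),\qquad x_d>0.$$

The $O(\log\kappa)$ cells $\chi(\mathbb B_1)$ cover the typical points. The density bound gives

$$F_\kappa(\chi(A))\le C|A|/\log\kappa\qquad(A\subset\mathbb B_1).\tag{8}$$

At typical points and on these charts, $\rho=(1+o(1))x_1^2/2$ uniformly.

Fix a chart and typical points $X_2,\dots,X_n$ whose first coordinates are at most $5r\kappa^{-\delta}$ in absolute value. Set $K=\kappa^{\delta/4}$ and $u=\rho/r^2$. On the chart, $2\le u\le18+o(1)$. Also $u(X_j)\le13\kappa^{-2\delta}\le K^{-4}$. This is assumption 1 of Proposition 7.

For $z=\chi(a)$, define

$$R_a(x)=K^4u(x)\frac{|x-z|^2}{r^2}+\kappa\rho(x)(x_2-z_2)^2+\kappa|v(x)-v(z)|^2.$$

The function $|x-z|^2$ is affine on $S$, so $R_a\in\mathcal P_3\subset\mathcal P_m$. At $X_j$, the first term is bounded because $|X_j-z|^2\le4\rho(X_j)+4\rho(z)\le84r^2$. The other terms are bounded by typicality and $\sqrt\kappa\,r|z_2|\le s$. Hence $R_a(X_j)\le K$.

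Suppose $x\in\Omega$ and $R_a(x)=\varepsilon^2\le1/4$. The first term gives $|x-z|\le\varepsilon r$. Hence $x_d>0$, $2r\le|x_1|\le6r$, and $\rho(x)\ge r^2$. The other terms then give

$$|\xi(x)-\xi(z)|\le(6+s)\varepsilon,\qquad|\zeta(x)-\zeta(z)|\le\varepsilon.$$

The chart coordinates $a'$ of $x$ therefore satisfy $|a'-a|^2\le51\varepsilon^2$. Assumption 2 follows for $B\ge204$.

**Conclusion.** We have $n-1\ge N_m$ and $\|\log p\|\le2\kappa$. By Lemma 6(c), assumption 3 holds with probability $1-o(1)$, for a fixed $B$ depending on $\delta$. Condition on $X_2,\dots,X_n$ and apply Proposition 7 in each chart satisfying the conditions above. By (8), all exceptional sets together have probability $O(\omega(K))$.

Summing over the $n$ choices of the isolated index gives

$$F_\kappa\Big(W_L\ge\frac{\delta\log\kappa}{320m}-8\Big)\ge1-\beta-o(1).$$

Take $\tau=\delta/(320L)$. Since $F_\kappa\in\mathcal E_3\subset\mathcal E_{L-1}$ and $\beta$ is arbitrary, $\alpha_n(c)=1$. ∎

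### A.4 Proof of Theorem 2

Write $x=(y,x_d)$ and $z=\sqrt\kappa\,y$. The region $|z|>\kappa^{1/20}$ has probability at most $C\kappa^de^{-\kappa^{1/10}}=o(1/n)$. Elsewhere, the density in $z$ on the two hemispheres is proportional to

$$(1+o(1))(n-1)^{\pm1/2}e^{-|z|^2}.$$

The southern hemisphere therefore has mass $(1+o(1))/n$. With probability $(1-1/n)^{n-1}+o(1)$, exactly one observation is southern and all have $|z|\le\kappa^{1/20}$. Label the southern one $X_1$. Conditionally, its $z$-coordinate is independent of the other points and has a bounded density converging to that of $N(0,I/2)$.

Fix $s\ge1$. Apply Proposition 7 with $K=\kappa^{1/8}$, $u=1-x_d$, and

$$\chi(a)=\Big(\frac{sa}{\sqrt\kappa},-\sqrt{1-\frac{s^2|a|^2}\kappa}\Big),\qquad R_a(x)=|\sqrt\kappa\,y-sa|^2.$$

On the chart, $1\le u\le2$. At northern observations, $u\le\kappa^{-9/10}\le K^{-4}$ and $R_a\le2\kappa^{1/10}\le K$.

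If $R_a(x)\le1/4$, then $|y|^2\le C/\kappa$. Such a point is southern whenever it belongs to $\Omega$. It then equals $\chi(a')$ with $|a'-a|^2\le R_a(x)$. This verifies assumptions 1 and 2.

The bound on $n$ gives $n\le K^{1/(8m)}$. Since $\|\log p\|\le2\kappa$, Lemma 6(c) supplies the norming condition. Its total failure probability, over all choices of the southern index, is at most $n/\kappa=o(1)$.

Proposition 7 now gives $W_L\ge(\log\kappa)/(640m)-8$, which exceeds $(\log\kappa)/(640L)$ for large $\kappa$. The conditional failure probability is at most $\Pr\{N(0,I/2)\notin s\mathbb B_1\}+o(1)$. Let $s\to\infty$. The final assertion follows by fixing $n$, since $(1-1/n)^{n-1}>1/e$. ∎

### A.5 Regular laws and their mixtures

Call a law $Q$ *$A$-regular* if $\|g\|_{L^2(Q)}\le A\|g\|_{L^1(Q)}$ for all $g\in\mathcal P_L$. For $k$ independent draws from $Q$, define

$$\Lambda=\sup_{h\in\mathcal P_L}\Big\{\sum_{i=1}^kh(X_i)-k\log\int e^hdQ\Big\}.$$

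When $Q\in\mathcal E_{L-1}$ and $k=n$, we have $W_L\le2\Lambda$.

**Lemma 8.** *Fix $A$ and $J$.*

*(a) If $Q$ is $A$-regular, then $Q(\Lambda>t)\le C/t+C/k$.*

*(b) There are $c_0,k_1,\varepsilon>0$ such that $Q(\Lambda\le c_0)\ge\varepsilon$ whenever $k\ge k_1$ and $Q$ is a mixture of at most $J$ laws that are $A$-regular.*

*Proof.* Center $h$ and put $r=\|h\|_{L^2(Q)}$. Then $\int h_+dQ\ge r/(2A)$. The inequality $e^y\ge1+y+y_+^2/2$ gives $\int e^hdQ\ge1+r^2/(8A^2)$. Using convexity for $r>1$, we obtain

$$\log\int e^hdQ\ge\gamma\min(r^2,r),\qquad\gamma=\frac1{16A^2}.$$

Expanding in an orthonormal basis gives $\sum_ih(X_i)\le r\sqrt k\,Z$, where $Z$ does not depend on $h$ and $\mathbb EZ^2\le N_L$. If $Z\le\gamma\sqrt k$, then $\Lambda\le Z^2/(4\gamma)$. Markov's inequality proves (a).

For (b), write $Q=\sum_j\theta_jQ_j$ and label each draw by its component. Let $n_j$ be the counts and $\Lambda_j$ the component statistics. Jensen's inequality gives

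$$\Lambda\le\sum_{n_j>0}\Lambda_j+\sum_{n_j>0}n_j\log\frac{n_j}{k\theta_j}.$$

The last sum is at most Pearson's statistic, whose mean is at most $J$.

By (a), choose $k_0$ so that $\Lambda_j\le k_0$ has conditional probability at least $1/2$ whenever $n_j\ge k_0$. Put $M=\max(2k_0,16J)$ and call $j$ *small* if $k\theta_j<M$. For $k\ge2JM$, no small component is sampled with probability at least $e^{-2JM}$. Given this event, Chebyshev's inequality shows that all other counts are at least $k_0$ with probability at least $3/4$.

Put $\varepsilon'=\frac38e^{-2JM}$. With probability at least $\varepsilon'$, these count conditions hold and Pearson's statistic is at most $J/\varepsilon'$. Given such labels, all $\Lambda_j\le k_0$ with probability at least $2^{-J}$. ∎

**Lemma 9.** *There is $A=A(d,L)$ with the following properties.*

*(a) Every law in $\mathcal E_1$ is $A$-regular.*

*(b) For $d=2$, every law in $\mathcal E_L$ is a mixture of at most $2L+2$ laws that are $A$-regular.*

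*(c) Every law in $\mathcal E_2$ is a mixture of at most two $A$-regular laws.*

*Proof of (a).* Rotate so that the law $Q$ has density proportional to $e^{-\kappa\rho}$, where $\rho=1-x_d$. For $\kappa\le1$, use equivalence of norms.

For $\kappa>1$, use stereographic coordinates $y$, so that $\rho=2|y|^2/(1+|y|^2)$. Write $g=p(y)/(1+|y|^2)^L$ with $\deg p\le2L$. The average of $|p|$ over $|y|\le\kappa^{-1/2}$ is at most $C\|g\|_{L^1(Q)}$. Rescaling and equivalence of norms give

$$|g|\le C\Big(\frac{1+\kappa|y|^2}{1+|y|^2}\Big)^L\|g\|_{L^1(Q)}\le C(1+\kappa\rho)^L\|g\|_{L^1(Q)}.$$

Each moment of $\kappa\rho$ is bounded uniformly in $\kappa$. This proves (a).

*Proof of (b).* Write the density as $e^{-T}$. Split the circle into at most $2L+2$ arcs, each of length at most $\pi$, on which $T$ is monotone. Parametrize one arc by $[0,b]$ so that $T$ increases, and subtract $T(0)$.

Let $s$ solve $T(s)=1$, or put $s=b$ if $T(b)\le1$. For $s<t\le b$, Markov's inequality on $[0,t]$ gives $1\le CsT(t)/t$. Thus $T(t)\ge ct/s$. The Remez inequality gives

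$$|g(t)|\le C(1+t/s)^{2L}\,\frac1s\int_0^s|g|.$$

Integrating its square against $e^{-T}$ shows that the conditional law on the arc is regular.

*Proof of (c).* It suffices to show that every sequence in $\mathcal E_2$ has a subsequence on which the claim holds with a fixed $A$. We suppress the sequence index.

**Normalization.** Write the density as proportional to $e^{-T}$, with minimum $T(e)=0$. Adding a Lagrange multiple of $|x|^2-1$ gives $T(x)=(x-e)^\top H(x-e)$ on $S$. The lines through $e$ and other points of $S$ have a dense set of directions. Hence $H$ is positive semidefinite.

Let $E$ be the component of $\{x\in S:T\le1\}$ containing $e$. Its convex hull has interior. By John's theorem, choose affine coordinates $w$ with origin $e$ in which this hull lies in the unit ball and contains a ball of fixed radius. Convexity of $T$ then bounds its coefficients. After a rotation,

$$T=\sum_ia_iw_i^2,\qquad C\ge a_1\ge\dots\ge a_d\ge0.$$

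The sphere becomes $\{q=0\}$, where $q$ is a strictly convex quadratic with coefficient norm one. Surface measure becomes a multiple of $d\mu=dS/|\nabla q|$. Polynomial degrees are unchanged. Pass to a subsequence on which $q\to q_\infty$, $T\to T_\infty$, and $E$ converges in Hausdorff distance.

The limit of $E$ is connected, lies in $\{q_\infty=0\}$, and is not contained in a hyperplane. Therefore $q_\infty$ takes a negative value, since otherwise its zero set would be a proper affine subspace. It is also irreducible of degree two, since otherwise its zero set would consist of parallel hyperplanes.

Convexity and the negative value give $|\nabla q|\ge c/(1+|w|)$ on $\{q=0\}$. Thus the limit surface is smooth. A convex surface has area at most $Cr^{d-1}$ in a ball of radius $r$, so $\mu(|w|\le r)\le Cr^d$ for $r\ge1$.

**A criterion for regularity.** A polynomial vanishing on an open piece of the limit surface is divisible by $q_\infty$. This is the sign-change criterion for irreducible real polynomials (Bochnak et al., 1998, Theorem 4.5.1).

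Fix a linear complement to the multiples of $q_\infty$ among polynomials of degree at most $L$. It is eventually also a complement to the multiples of $q$. Compactness of its unit sphere gives

$$|g(w)|\le C(1+|w|)^L\int_{|w|\le1}|g|\,d\mu\qquad\text{on }\{q=0\}.$$

Consequently, a law proportional to $f\,d\mu$ is uniformly regular provided that

$$f\ge c\ \text{ for }|w|\le1,\qquad f\le C(1+|w|)^{-(2L+d+1)}\ \text{ everywhere}.\tag{9}$$

Suppose the quadratic part of $q_\infty$ is positive definite on $\ker T_\infty$. Then $T=T+q\ge c|w|^2-C$ on the surface. Condition (9) holds for $e^{-T}$, and we are done.

**The remaining case.** Now the quadratic part of $q_\infty$ vanishes at some nonzero $v\in\ker T_\infty$. The derivative $\partial_vq_\infty$ is constant.

If this constant were zero, or if $\dim\ker T_\infty\ge2$, the set $\{q_\infty=0\}\cap\ker T_\infty$ would contain an unbounded curve through the origin. By smoothness, its initial segment up to $|w|=2$ would be approximated by paths from the origin in $\{q=0,\ T\le1\}$. This contradicts $E\subset\{|w|\le1\}$.

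Hence the kernel is the last coordinate axis and $\partial_vq_\infty\ne0$. Write $w=(z,\zeta)$. After a reflection and a bounded rescaling of $q$,

$$T=T_1(z)+a\zeta^2,\qquad q=\epsilon\zeta^2-(1+\beta^\top z)\zeta+\Gamma(z).$$

Here $T_1\asymp|z|^2$, $0<\epsilon\to0$, and $|\Gamma(z)|\le C(1+|z|)^2$. Convexity gives $|\beta|\le C\sqrt\epsilon$.

The roots $\zeta_-\le\zeta_+$ of $q$ define a lower and an upper sheet. They satisfy $|\zeta_\pm|\le C(1+|z|)/\epsilon$. For $|z|\le\epsilon^{-1/4}$, the quadratic formula also gives

$$|\zeta_-|\le C(1+|z|)^2,\qquad|\zeta_+-1/\epsilon|\le C\epsilon^{-3/4}.\tag{10}$$

Thus $|w|\le C(1+|z|)^5$ on the whole lower sheet, which contains the part of the surface with $|w|\le1$. The conditional law on this sheet satisfies (9). Along a further subsequence, one of two cases holds.

If $a\ge\epsilon^{7/4}$, then $T\ge c\epsilon^{-1/4}$ on the upper sheet. Hence $|w|\le C(1+T)^5$ there, and the whole law satisfies (9).

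If $a<\epsilon^{7/4}$, then (10) gives $|a\zeta_+^2-a/\epsilon^2|\le C$ for $|z|\le\epsilon^{-1/4}$. For larger $|z|$, we have $a\zeta_+^2-a/\epsilon^2\ge-|z|$. The affine involution

$$(z,\zeta)\mapsto\big(z,\ (1+\beta^\top z)/\epsilon-\zeta\big)$$

swaps the sheets and preserves $q$, $\mu$, and polynomial degree. It carries the upper-sheet function $e^{-T+a/\epsilon^2}$ to a function satisfying (9). Both conditional laws are therefore regular. ∎

### A.6 Proof of Theorem 3

For $L\le2$, Lemmas 8(a) and 9(a) give $\alpha_n(c)\le C/c+C/n$. Hence $\pi(d,L)=0$.

For $L\ge3$, Theorem 2 gives $\pi(d,L)\ge1/e$. If $d=2$ or $L=3$, Lemma 9 decomposes every null law into boundedly many regular laws. Lemma 8(b) gives $\alpha_n(2c_0)\le1-\varepsilon$ for all large $n$. Hence $\pi(d,L)<1$.

Theorem 1 covers the remaining cases. ∎

### A.7 Proofs of Theorem 4 and Corollary 5

For $k\ge1$, consider the log densities in $\mathcal P_L$ with norm at most $2^k$. They admit a $1/n$-net of log densities with at most $(3n2^k)^{N_L}$ members. Each likelihood ratio against $P$ has mean one. By Markov's inequality and a union bound, with probability at least $1-\alpha$,

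$$\sum_i(f-\log p)(X_i)\le1+N_L\log(3n2^k)+\log(2^k/\alpha)$$

for every $k$ and every log density $f\in\mathcal P_L$ with $\|f\|\le2^k$. Take $f=\log\widehat p_L$ and the smallest admissible $k$, so that $2^k\le2(1+\|f\|)$. Since $\ell_{L-1}\ge\sum_i\log p(X_i)$, part (a) follows.

Suppose $\|\log p\|\le\kappa$. Lemma 6(b) and (c) give $\|\log\widehat p_L\|\le(n\kappa)^C$ with probability at least $1-1/\kappa$. Apply part (a) with $\alpha/2$ and take $\kappa_0\ge2/\alpha$. This proves the upper bound in (b). The law $G_{\kappa/2,n}$ has $\|\log p\|\le\kappa$, so Theorem 2 gives the lower bound.

For Corollary 5, note that $\ell_L-\ell_k\ge W_L/2$ for every $k<L$. Part (a) follows from Theorem 1. In part (b), Theorem 2 gives $W_L\ge N_L\log n$ with probability at least $1/e-o(1)$. On that event, $\ell_L-\ell_k$ exceeds the corresponding BIC penalty difference for every $k<L$. ∎
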